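\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hmargin=1in,height=9.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{A Critical Exponent for Threshold Strategies in Refracted Multiple Stopping under Spectrally Negative L\'evy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the optimality of threshold strategies for refracted calls extends to the powered call $((S-K)^+)^p$, $p>1$. The log-price is a spectrally negative L\'evy process, and the refraction times are i.i.d.\ and independent of it. The discount rate may be negative, provided it exceeds the growth rate of the $p$-th moment of the price. For $p\le3$, we prove that the exercise region is a half-line for every such model and every number of rights, and we identify the limit of the thresholds. For every $p>3$ and every discount rate, we construct a model with a constant refraction time whose exercise region is disconnected once the number of rights is large. With a positive discount rate, the example is a Black--Scholes model, and the same critical exponent governs threshold optimality for the Novikov--Shiryaev reward $(x^+)^p$.
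\end{abstract}

\noindent{\small\textbf{Key words:} optimal multiple stopping; random refraction times; negative discount rate; powered call; Wiener--Hopf factorization; disconnected exercise region}

\section{Introduction}

We consider the holder of $n$ perpetual options who must wait for a random refraction time after each exercise. Leung, Yamazaki and Zhang \cite{LYZ} solve this problem for calls, with a discount rate of either sign, when the log-price is a L\'evy process with no positive jumps or with phase-type positive jumps. They prove that each right should be exercised at an up-crossing time, and that the thresholds are ordered. They propose other payoffs as a direction for further work. Our aim is to find where their conclusion stops being true along the family of powered calls $((S-K)^+)^p$.

With a single right there is no such limit. Novikov and Shiryaev \cite{NS} show that a threshold strategy is optimal for $(x^+)^p$ for every $p>0$. For a nonnegative discount rate, Hsiau, Lin and Yao \cite{HLY} obtain one-sided solutions for all increasing, log-concave, right-continuous rewards under spectrally negative models, and Lin and Yao \cite{LinYao} do so for general L\'evy processes. Every powered call is such a reward.

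With several rights, we find that the limit is $p=3$. Let the log-price be spectrally negative, and let the discount rate satisfy the $p$-th moment version of the condition in \cite{LYZ} (Assumption \ref{ass}). For $1<p\le3$, the exercise region is a half-line, whatever the refraction law and the number of rights (Theorem \ref{main}). For each $p>3$ and each discount rate, this fails for all large $n$ in some Brownian model with exponential downward jumps and a constant refraction time (Corollary \ref{sharp}). That family of processes is the one used for the numerical examples of \cite{LYZ}, and no jumps are needed if the discount rate is positive. In particular, the log-concavity theorem does not extend to refracted multiple stopping. The obstruction is smoothness at the strike: under mild regularity and growth conditions, every payoff that leaves zero in a three times continuously differentiable way admits such an example (Theorem \ref{counter}).

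Threshold optimality for swing puts is studied by Carmona and Touzi \cite{CT} and by Zeghal and Mnif \cite{ZM}. The result closest to ours is due to Long and Zhang \cite{LZ}. Building on the averaging method of \cite{AK,Surya}, they treat general L\'evy processes and rewards of the form $\E[h(x+M)]$, where $M$ is the supremum up to an exponential time and $h$ is \emph{nondecreasing}. This property passes from one right to the next. However, it fails for every $p>1$ (Remark \ref{rmk}), so their theorem applies on neither side of the critical exponent. Christensen and Lempa \cite{CL} reduce the problem with infinitely many rights to a single stopping problem when the refraction times are exponential. For finite-horizon diffusion models, Ano \cite{Ano} obtains one-sided regions under a single-crossing hypothesis at each level. De Donno, Palmowski and Tumilewicz \cite{DPT} study the double continuation regions that arise for vanilla payoffs outside the discount condition of \cite{LYZ}. In contrast, our examples satisfy the discount condition, and their single stopping problem is one-sided.

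We take the change of measure from \cite{LYZ} and the averaging representation from \cite{AK,Surya,LYZ,LZ}. Since the averaging function is not monotone, the remaining argument is different. We first use the ladder heights of the process sampled at refraction times to build a candidate solution for unlimited rights. A second-order differential inequality shows that this candidate dominates the reward when $p\le3$. A comparison argument then returns to finitely many rights. The examples for $p>3$ come from the Euler--Maclaurin formula.

The paper is arranged as follows. Section \ref{sec:form} sets up the problem and the factorization. Section \ref{sec:an} treats $p\le3$, Section \ref{sec:ex} constructs the examples, and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Problem Formulation and General Properties}\label{sec:form}

Let $X$ be a L\'evy process with no positive jumps that is not the negative of a subordinator. Its Laplace exponent is $\psi(\beta)=\log\E[\e^{\beta X_1}]$, $\beta\ge0$, and the price is $S=\e^X$. We write $\p_x$ and $\E_x$ when $X_0=x$, and omit the subscript when $x=0$. The refraction times $\delta_i$ are i.i.d.\ copies of a random variable $\delta\in(0,\infty)$ and are independent of $X$. Nothing else is assumed about $\delta$; in particular, it may be constant.

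Given a reward $\phi\ge0$ and a discount rate $\alpha\in\R$, the value of $n$ rights is
\begin{equation}\label{multi}
v^{(n)}(x)=\sup\E_x\Big[\sum_{i=1}^n\e^{-\alpha\tau_i}\phi(X_{\tau_i})\ind_{\{\tau_i<\infty\}}\Big].
\end{equation}
The supremum runs over exercise times with $\tau_i\ge\tau_{i+1}+\delta_{i+1}$, where the holder observes $X$ and the end of each refraction period. We use the standard reduction \cite{CT,CIJ,LYZ} of \eqref{multi} to the recursion $v^{(0)}=0$,
\begin{equation}\label{rec}
v^{(k)}(x)=\sup_\tau\E_x\big[\e^{-\alpha\tau}\phi^{(k)}(X_\tau)\ind_{\{\tau<\infty\}}\big],\qquad
\phi^{(k)}(x)=\phi(x)+\E_x\big[\e^{-\alpha\delta}v^{(k-1)}(X_\delta)\big].
\end{equation}
(All our rewards become bounded and continuous after a change of measure.) The \emph{exercise region} with $k$ rights is $\cS_k=\{v^{(k)}=\phi^{(k)}\}$. An up-crossing time $\tau_b^+=\inf\{t\ge0:X_t\ge b\}$ is called \emph{optimal} if it attains the supremum in \eqref{rec} for all $x$.

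Unless stated otherwise, the reward is
\begin{equation}\label{call}
\phi(x)=\big((\e^x-K)^+\big)^p,\qquad K>0,\quad p>1.
\end{equation}

\begin{assump}\label{ass}
Either $\psi(p)<\alpha$, or $\psi(p)=\alpha$ and $\psi'(p)<0$.
\end{assump}

For $p=1$ this is Assumption 3.1 of \cite{LYZ}. It implies that the largest root $\Phi(\alpha)$ of $\psi=\alpha$ exists and exceeds $p$.

By translating $x$, we may take $K=1$. Let $\p^\beta$ denote the Esscher transform, with density $\e^{\beta(X_t-X_0)-\psi(\beta)t}$ up to time $t$. Put
\[
q=\alpha-\psi(p)\ge0,\qquad \Phi=\Phi(\alpha)-p>0,\qquad f(x)=\big((1-\e^{-x})^+\big)^p.
\]
Then $w_k(x)=\e^{-px}v^{(k)}(x)$ satisfies
\begin{equation}\label{normal}
w_k(x)=\sup_\tau\E^p_x\big[\e^{-q\tau}(f+Pw_{k-1})(X_\tau)\ind_{\{\tau<\infty\}}\big],\qquad
P(\dd y)=\E^p[\e^{-q\delta};X_\delta\in\dd y].
\end{equation}
Here and below, a measure acts on functions by $P\varphi(x)=\int\varphi(x+y)P(\dd y)$. Products of measures are convolutions, and $I$ is the unit mass at $0$. The signed measures whose total variation integrates $\e^{\Phi y/2}$ form a commutative algebra $\mathcal A$. It acts on the Borel functions that are bounded by a multiple of $\e^{\Phi x/2}$.

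Under $\p^p$, the supremum of $X$ up to an independent exponential time of rate $q$ (infinite if $q=0$) has the law
\[
\cE(\dd y)=\Phi\e^{-\Phi y}\ind_{\{y>0\}}\dd y,
\]
and $\E^p_x[\e^{-q\tau_b^+};\tau_b^+<\infty]=\e^{-\Phi(b-x)}$ for $x\le b$; see \cite[Chap.~8]{Kyp}. Integration by parts gives $f=\cE h$, where $h$ is the bounded continuous function
\begin{equation}\label{h}
h(x)=f(x)-\frac{f'(x)}\Phi=(1-\e^{-x})^{p-1}\Big(1-\frac{\Phi+p}\Phi\e^{-x}\Big)\ind_{\{x>0\}}.
\end{equation}

\begin{remark}\label{rmk}
The function $h$ tends to $0$ at the strike and is negative just above it, so it is not monotone. This is harmless with one right. With more rights, an increasing function is added to $h$, and the sum may change sign several times.
\end{remark}

Let $(S_j)_{j\ge0}$ be the random walk with $S_0=0$ and step law $P$, sent to $-\infty$ with the missing probability. All functions are set to zero at $-\infty$. Let $P_+$ on $(0,\infty)$ and $P_-$ on $(-\infty,0]$ be the possibly defective laws of its first strict ascending and first weak descending ladder heights. The Wiener--Hopf factorization \cite[XII.3 and XVIII.3]{Feller} states that
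\begin{equation}\label{WH}
I-P=(I-P_+)(I-P_-).
\end{equation}

\begin{lem}\label{lem:Q}
The measures $P$, $P_\pm$ and $U=\sum_{j\ge0}P_-^j$ belong to $\mathcal A$. We have $\int\e^{\Phi y/2}P(\dd y)<1$ and $\int\e^{\Phi y}P(\dd y)=\int\e^{\Phi y}P_+(\dd y)=1$. Moreover, there is a non-constant random variable $Y>0$ with finite mean such that
\begin{equation}\label{Q}
Q:=\cE(I-P_+)\quad\text{has density}\quad\Phi\,\p(Y>y)\ind_{\{y>0\}}.
\end{equation}
\end{lem}

The fact that $Q$ has a nonincreasing density is the main consequence of the absence of positive jumps.

\section{Analytical Results}\label{sec:an}

In this section, $1<p\le3$ and Assumption \ref{ass} holds.

\subsection{The Candidate for Unlimited Rights}

With unlimited rights, we expect the value $w$ to satisfy $w-Pw\ge f$, with equality on the exercise region. If $w=\cE U\varphi$, then $w-Pw=Q\varphi$ by \eqref{WH}. We therefore solve $QH=f$ on $[0,\infty)$. Define
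\begin{equation}\label{H}
H(x)=\sum_{j\ge0}c_j\e^{-jx},\quad x\ge0,\qquad
c_j=(-1)^j\binom pj\frac{1+j/\Phi}{1-\int\e^{-jy}P_+(\dd y)}.
\end{equation}
The total mass of $P_+$ is less than one by Lemma \ref{lem:Q}, so $c_j=O(j^{-p})$. Hence $H$ is bounded and continuous on $[0,\infty)$, and so is $H'$ when $p>2$. Termwise integration gives
\begin{equation}\label{QH}
(I-P_+)H=h\quad\text{and}\quad QH=f\qquad\text{on }[0,\infty).
\end{equation}
The restriction $p\le3$ enters only through the signs of the coefficients:
\begin{equation}\label{signs}
c_0>0,\quad c_1<0,\quad c_2>0,\qquad
\begin{cases}c_j\ge0\ \text{ for } j\ge3,&\text{if }1<p\le2,\\ c_3<0,\ c_j\le0\ \text{ for } j\ge4,&\text{if }2<p\le3.\end{cases}
\end{equation}

\begin{lem}\label{lem:shape}
There are $0\le c<m<b$, with $c=0$ if $p\le2$, such that
\begin{enumerate}
\item[(i)] $H'>0$ on $[0,c)\cup(m,\infty)$ and $H'<0$ on $(c,m)$;
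\item[(ii)] $H(m)<\min\{H(0),0\}$ and $H(b)=0$;
\item[(iii)] on $(m,\infty)$, the ratio $H''/H'$ is strictly decreasing and exceeds $-1$; on $(b,\infty)$, the function $\log H$ is strictly concave.
\end{enumerate}
\end{lem}

Thus $b$ is the largest zero of $H$. There may be two further zeros, and $H$ may be positive on part of $(0,b)$. The next result, which is the main step of the paper, shows that one can nevertheless discard everything to the left of $b$.

\begin{prop}\label{prop:major}
Let $H_+=H\ind_{[b,\infty)}$. Then $QH_+\ge f$ on $\R$, with equality on $[b,\infty)$.
\end{prop}

\subsection{Finitely Many Rights}

Starting from $\eta_0=0$, define
\begin{equation}\label{eta}
h_k=h+P\eta_{k-1},\qquad \eta_k=\max\{h_k,0\}\ind_{[b,\infty)},\qquad k\ge1,
\end{equation}
and put $\eta_\infty=UH_+$.

\begin{prop}\label{prop:mono}
For each $k\ge1$, the function $h_k$ has exactly one zero $b_k$ in $[b,\infty)$, and $b_k>b$. It is negative on $[b,b_k)$ and strictly increasing on $[b_k,\infty)$. Furthermore, $\eta_k\uparrow\eta_\infty$ and $b_k\downarrow b$.
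\end{prop}

We can now state the main result for a general strike.

\begin{thm}\label{main}
Let $\phi$ be the powered call \eqref{call} with $1<p\le3$, let $X$ be spectrally negative, and let Assumption \ref{ass} hold. For every refraction law and every $k\ge1$,
\[
\cS_k=[x_k^\star,\infty),\qquad x_k^\star=\log K+b_k,
\]
and $\tau^+_{x_k^\star}$ is optimal. The value function is $v^{(k)}(x)=\e^{px}\,\cE\eta_k(x-\log K)$. The thresholds satisfy
\[
\log K<\log K+b<x_{k+1}^\star\le x_k^\star\le x_1^\star=\log\frac{K\Phi(\alpha)}{\Phi(\alpha)-p},\qquad \lim_{k\to\infty}x_k^\star=\log K+b.
\]
\end{thm}

Two other families of rewards follow.

\begin{cor}\label{cor:other}
Let $\alpha>0$ and $1<p\le3$, and let the refraction law and $k\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] If $-X$, rather than $X$, is as in Section \ref{sec:form} and $\phi(x)=((K-\e^x)^+)^p$, then $\cS_k$ is a lower half-line and its first entrance time is optimal.
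\item[(ii)] If $X$ is as in Section \ref{sec:form} and $\phi(x)=(x^+)^p$, then an up-crossing time is optimal in \eqref{rec}.
\end{enumerate}
\end{cor}

\section{Examples beyond the Critical Exponent}\label{sec:ex}

We now allow a general reward, with the strike placed at $x=0$.

\begin{assump}\label{ass2}
For some $\vartheta>0$, the function $g(x)=\e^{-\vartheta x}\phi(x)$ has the following properties:
\begin{enumerate}
\item[(a)] $g=0$ on $(-\infty,0]$, $g>0$ on $(0,\infty)$, and $g'(x)<0$ for all large $x$;
\item[(b)] $g\in C^3(\R)\cap C^4((0,\infty))$, and $g^{(4)}$ is integrable near $0$;
\item[(c)] $g,g',\dots,g^{(4)}$ decay exponentially at $+\infty$.
\end{enumerate}
\end{assump}

When $p>3$, this holds for the powered call with any $\vartheta>p$, and for $(x^+)^p$ with any $\vartheta>0$. When $p=3$, it fails only because $g'''$ jumps at the strike.

The idea of the construction is easiest to see when $X$ moves at a constant speed and covers a distance $\ell$ in each refraction period. Exercising as often as possible from level $x$ yields a multiple of $\sum_{j\ge0}g(x+j\ell)$. With unlimited rights, a threshold above $\ell$ cannot be optimal, because one could insert an additional exercise in the money one period earlier. So threshold optimality forces this sum to be nonincreasing from $x=\ell$ on. The following lemma rules that out.

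\begin{lem}\label{lem:zeta}
Under Assumption \ref{ass2}, there is $\ell>0$ such that $\sum_{j\ge1}g'(j\ell)>0$.
\end{lem}

The proof shows that $\int_0^\infty\ell^{-3}\sum_{j\ge1}g'(j\ell)\,\dd\ell=0$. In terms of Mellin transforms, this reflects the trivial zero $\zeta(-2)=0$ of the Riemann zeta function, which becomes accessible exactly when $p>3$.

We perturb the deterministic motion within the family
\begin{equation}\label{model}
X_t-X_0=d\,t+\epsilon B_t-\sum_{i=1}^{N_t}Z_i,\qquad \psi(\beta)=d\beta+\frac{\epsilon^2\beta^2}2-\frac{\lambda\beta}{\epsilon+\beta}.
\end{equation}
Here $B$ is a Brownian motion, $N$ is a Poisson process of rate $\lambda\ge0$, and the $Z_i$ are exponential with rate $\epsilon$, all independent.

\begin{thm}\label{counter}
Let Assumption \ref{ass2} hold. Fix $\alpha\in\R$ and $\lambda\ge0$ with $\alpha+\lambda>0$, and choose $d=d(\epsilon)$ in \eqref{model} so that $\psi(\vartheta)=\alpha$. There are a constant refraction time $\delta>0$, an integer $n_0$ and a number $\epsilon_0>0$ such that, for all $n\ge n_0$ and $0<\epsilon<\epsilon_0$, the value $v^{(n)}$ is finite, the region $\cS_n$ is disconnected, and no up-crossing time is optimal.
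\end{thm}

As $\epsilon\downarrow0$, we have $\psi(p)\to(\alpha+\lambda)p/\vartheta-\lambda$, which is less than $\alpha$ if $p<\vartheta$. So these examples satisfy Assumption \ref{ass} for small $\epsilon$. Combining Theorems \ref{main} and \ref{counter} with Corollary \ref{cor:other}, we obtain the critical exponent.

\begin{cor}\label{sharp}
Fix $p>1$ and $\alpha\in\R$. The following are equivalent:
\begin{enumerate}
\item[(i)] for the powered call \eqref{call}, an up-crossing time is optimal for every spectrally negative $X$ satisfying Assumption \ref{ass}, every refraction law and every number of rights;
\item[(ii)] $p\le3$.
\end{enumerate}
If $\alpha>0$, the same equivalence holds for the reward $(x^+)^p$, without Assumption \ref{ass}. In that case, for either reward, the examples for $p>3$ can be taken to be Brownian motions with drift.
\end{cor}

\section{Conclusions}\label{sec:con}

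For spectrally negative models, the threshold theorem of \cite{LYZ} extends from calls to powered calls up to the cube, and no further. The upper limit also applies to any larger class of models, including the two-sided class of \cite{LYZ}. We have not proved the positive result when $X$ has upward jumps, since the proof relies on \eqref{Q}. Our examples use a small volatility and many rights. The critical exponent for a fixed process, or for a fixed number of rights, is not determined here.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:Q}}

For $\beta\ge0$ we have $\int\e^{\beta y}P(\dd y)=\E[\e^{(\psi(p+\beta)-\alpha)\delta}]$. This equals one at $\beta=\Phi$ and is less than one at $\beta=\Phi/2$. Hence $\e^{\Phi S_j}$ is a martingale, and optional stopping gives $\int\e^{\Phi y}P_+(\dd y)\le1$.

Since $P\ne I$, identity \eqref{WH} shows that $P_-\ne I$. Therefore $\int\e^{\beta y}P_-(\dd y)<1$ for all $\beta>0$, and $U\in\mathcal A$. Integrating $\e^{\Phi y}$ against \eqref{WH} now gives $\int\e^{\Phi y}P_+(\dd y)=1$.

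The density of $Q$ at $y>0$ is
\[
\Phi\e^{-\Phi y}\Big(1-\int_{(0,y]}\e^{\Phi z}P_+(\dd z)\Big).
\]
So we can let $Y$ be the minimum of two independent variables with laws $\cE$ and $\e^{\Phi z}P_+(\dd z)$. \qed

\subsection{Proof of Lemma \ref{lem:shape}}

Let $T$ be a primitive of $H$. By \eqref{Q} and \eqref{QH}, $\Phi\,\E[T(x+Y)-T(x)]=f(x)$ for $x\ge0$. We evaluate this identity and its right derivatives at $0$. Since $f(0)=f'(0)=0$, and $f''(0)=0$ when $p>2$, we get
\begin{equation}\label{mean}
\E[T(Y)]=T(0),\qquad \E[H(Y)]=H(0),\qquad\text{and, if }p>2,\quad\E[H'(Y)]=H'(0).
\end{equation}

Write $H(x)=G(u)$, where $u=\e^{-x}$ and $G(u)=\sum_jc_ju^j$. By \eqref{mean}, $H$ is not strictly increasing, so $G'$ is positive somewhere in $(0,1)$. By \eqref{signs}, $G'(0)<0$. Moreover, $G'$ is strictly increasing if $p\le2$ and strictly concave if $p>2$. Hence $G'$ is positive on an interval $(u_1,u_2)\subset(0,1)$ and negative off its closure, with $u_2=1$ if $p\le2$. In both cases,
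\begin{equation}\label{Gconvex}
G''>0\quad\text{on }[0,u_1].
\end{equation}
This proves (i), with $m=-\log u_1$ and $c=-\log u_2$.

If $H(0)\le H(m)$, then $H(y)>H(0)$ for all $y>0$ other than $m$. This contradicts \eqref{mean}, because $Y$ is not constant. Thus $m$ is the unique minimizer of $H$, and $QH(0)=0$ forces $H(m)<0$. As $H(\infty)=c_0>0$, there is a unique zero $b>m$. This proves (ii).

The function $-G'$ is log-concave on $[0,u_1)$. If $p\le2$, it is positive and concave there. If $p>2$, it equals $\int_u^{u_1}G''$, and $G''$ is positive and concave; tail integrals of log-concave functions are log-concave. So $G''/(-G')$ is positive and nondecreasing on $[0,u_1)$. Since
\[
\frac{H''(x)}{H'(x)}=-1+\frac{u\,G''(u)}{-G'(u)},
\]
the first part of (iii) follows. For $x>b$, it yields
\[
H'(x)>\int_b^xH''\ge\frac{H''(x)}{H'(x)}\int_b^xH'=\frac{H''(x)H(x)}{H'(x)},
\]
which is the second part. \qed

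\subsection{Proof of Proposition \ref{prop:major}}

We begin with an elementary lemma. For $L>0$, put
\[
z=\e^L,\quad t=z-1,\quad\omega=\frac tz,\quad\rho=\frac L{\sinh L},\quad\gamma=\frac{1-\rho}{2\omega^2},\quad\beta=\frac12+\gamma\omega(2-\omega),
\]
and define
\begin{equation}\label{N}
\cN=1-\beta_1\frac{\dd}{\dd r}+\beta_2\frac{\dd^2}{\dd r^2},\qquad\beta_1=\beta\omega+\gamma\omega^2,\quad\beta_2=\gamma\omega^2>0.
\end{equation}
Functions of $\sigma$ are regarded as functions of $r\in[0,L]$ through $\sigma=\e^r-1$.

\begin{lem}\label{lem:N}
We have $\int_0^L\cN\sigma^2\,\dd r=0$. Let $R(\sigma)=A_1\sigma-A_2\sigma^2+\sum_{j\ge3}A_j\sigma^j$ have radius of convergence larger than $t$, and suppose that all $A_j\ge0$ and
\begin{equation}\label{cone}
A_1\ge\tfrac13LA_2,\qquad A_2\ge\tfrac34tA_3.
\end{equation}
Then $\int_{r_0}^L\cN R\,\dd r\ge0$ for all $r_0\in[0,L]$.
\end{lem}

\begin{proof}
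Let $s=\e^r$, so that $\cN=1-\beta\omega s\,\partial_\sigma+\gamma\omega^2s^2\,\partial_\sigma^2$. The variable $\theta=\sigma/(\omega s)$ increases from $0$ to $1$ on $[0,L]$, and $1/s=1-\omega\theta$. We have
\begin{equation}\label{Nj}
\cN\sigma^j=(\omega s)^j\big[\theta^j-j\beta\theta^{j-1}+j(j-1)\gamma\theta^{j-2}\big],\qquad j\ge1.
\end{equation}

\emph{Integrals over $[0,L]$.} We have $\cN s^k=n_ks^k$ with $n_k=1-k\beta\omega+k(k-1)\gamma\omega^2$. Using $\beta\omega=1-\rho(2-\omega)/2$ and $\rho=2Lz/(z^2-1)$, we find
\[
n_0=1,\qquad n_1=\frac L{z-1},\qquad n_2=\frac{2L}{z^2-1},\qquad n_3=1-\tfrac32\rho\omega.
\]
So $\int_0^L\cN s^k\dd r=L$ for $k=0,1,2$, and therefore
\begin{equation}\label{ints}
\int_0^L\cN\sigma\,\dd r=\int_0^L\cN\sigma^2\,\dd r=0,\qquad
\int_0^L\cN\sigma^3\,\dd r=\frac{n_3(z^3-1)}3-L=\frac{zt}3\,\Delta,
\end{equation}
where $\Delta=2\cosh L+1-3\rho\cosh L$. The inequality $\Delta\ge0$ is equivalent to $2\sinh L+\tanh L\ge3L$, which holds because $2\cosh L+\cosh^{-2}L\ge3$. It also gives
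\begin{equation}\label{eps}
\varepsilon:=1-3\beta+6\gamma=-\frac12+\frac{3(1-\rho)\cosh L}{2(\cosh L-1)}=\frac\Delta{2(\cosh L-1)}\ge0.
\end{equation}
Since $\cN\sigma=\omega s(\theta-\beta)$ has integral zero, $\frac12<\beta<1$.

\emph{Decomposition.} Direct calculation gives $1-2\beta+2\gamma=(1-\rho)/t^2$ and $1-\beta=(Lz-t)/t^2$. Define
\[
\kappa=\frac{t(1-2\beta+2\gamma)}{1-\beta}=\frac{1-\rho}{L/\omega-1}.
\]
From $1-\rho\le L^2/6$ and $L/\omega\ge1+L/2$, we get $0<\kappa\le L/3\le t/3$. With $R_2=\kappa\sigma-\sigma^2$ and $R_3=\frac34tR_2+\sigma^3$,
\[
R=(A_1-\kappa A_2)\sigma+\big(A_2-\tfrac34tA_3\big)R_2+A_3R_3+\sum_{j\ge4}A_j\sigma^j.
\]
All the coefficients are nonnegative by \eqref{cone}. It suffices to show that $\cN$ maps each of $\sigma,R_2,R_3,\sigma^4,\sigma^5,\dots$ to a function with a nonnegative integral whose only possible change of sign is from negative to positive. For $\sigma$ this is clear. For $R_2$ and $R_3$, the integrals are nonnegative by \eqref{ints}.

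\emph{The terms $\sigma^j$, $j\ge4$.} The quadratic $\theta^2-j\beta\theta+j(j-1)\gamma$ decreases on $[0,1]$, since $j\beta\ge2$. By \eqref{eps} and $\beta\ge\frac12$, its value at $1$ is at least
\[
1-\frac{j(j-1)}6+\frac{\beta j(j-3)}2\ge\frac{(j-3)(j-4)}{12}\ge0.
\]
So $\cN\sigma^j\ge0$.

\emph{The term $R_2$.} By \eqref{Nj},
\[
\cN R_2=(\omega s)^2\Big[\frac\kappa\omega(1-\omega\theta)(\theta-\beta)-(\theta^2-2\beta\theta+2\gamma)\Big]=(\omega s)^2(1-\theta)\,l(\theta),
\]
because the bracket vanishes at $\theta=1$ by the choice of $\kappa$. Here $l$ is affine with slope $1+\kappa>0$, which gives the required sign pattern. We also record that
\[
l(0)<0,\qquad l(1)=(2+\kappa)(1-\beta)-\frac\kappa t\ge\frac53-2\beta.
\]

\emph{The term $R_3$.} Since $\theta^2-3\beta\theta+6\gamma=(1-\theta)(3\beta-1-\theta)+\varepsilon$, we have for $0<\theta<1$
\[
\cN R_3=(\omega s)^3\theta(1-\theta)\Big[\Xi(\theta)+\frac\varepsilon{1-\theta}\Big],\qquad
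\Xi(\theta)=\frac{3z}4\,\frac{(1-\omega\theta)l(\theta)}\theta+3\beta-1-\theta.
\]
The function $\Xi$ is a negative multiple of $1/\theta$ plus an affine function, so it is concave. Also
\[
\Xi(1)=\tfrac34l(1)+3\beta-2\ge\tfrac32\big(\beta-\tfrac12\big)>0.
\]
Hence $\Xi$ is negative and increasing up to some point, and nonnegative from there to $1$. Adding the nonnegative, nondecreasing term $\varepsilon/(1-\theta)$ preserves the required sign pattern.
\end{proof}

We turn to the proposition. The assertion is trivial for $x\le0$, and it follows from \eqref{QH} for $x\ge b$. Normalize $T(x)=\int_b^xH$ and let $T_-=T\ind_{[0,b)}$. By \eqref{Q} and \eqref{QH},
\[
QH_+-f=\Phi\,\Gamma\ \text{ on }[0,\infty),\qquad\text{where}\quad\Gamma(x)=T_-(x)-\E[T_-(x+Y)].
\]
We must show that $\Gamma\ge0$ on $[0,b]$. The function $\Gamma$ is $C^1$. Since $QH_+$ is nonnegative and nondecreasing, and $f(0)=f'(0)=0$,
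\begin{equation}\label{init}
\Gamma(0)\ge0,\qquad\Gamma'(0)\ge0.
\end{equation}

\medskip\noindent\emph{Step 1: reduction to $[0,c]$.}
If $H\le0$ on $[0,b]$, then $T_-$ is nonincreasing and $\Gamma\ge0$. Otherwise $H(c)>0$, and $H$ has a unique zero $a$ in $(c,m)$. On $[a,\infty)$, $T_-$ is nonincreasing, so $\Gamma\ge0$ there. For $x\in[c,a]$ we have $T_-'(x)=H(x)\ge T_-'(y)$ for all $y\ge x$, so $\Gamma'(x)\ge0$. It remains to prove that $\Gamma\ge0$ on $[0,c]$. If $c=0$, this is \eqref{init}. From now on $c>0$, so that $p>2$ and $H'(0)>0$.

\medskip\noindent\emph{Step 2: expansion at $b$.}
Let $t_0=\e^b-1$ and $R(\sigma)=-G(\e^{-b}(1+\sigma))$ for $0\le\sigma\le t_0$. Then $R(\e^r-1)=-H(b-r)$. By \eqref{signs} and \eqref{Gconvex},
\[
R(\sigma)=A_1\sigma-A_2\sigma^2+\sum_{j\ge3}A_j\sigma^j,\qquad A_1,A_2>0,\quad A_j\ge0.
\]
The series converges on $[0,t_0]$, since the $c_j$ with $j\ge3$ have one sign. As $H(c)>0$, the function $R$ takes a negative value. Hence so does $A_1-A_2\sigma+A_3\sigma^2$, and
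\begin{equation}\label{disc}
4A_1A_3<A_2^2.
\end{equation}
Also, for $0\le\sigma\le t\le t_0$ with $t>0$,
\begin{equation}\label{cubic}
R(\sigma)-\frac{\sigma^3}{t^3}R(t)\le A_1\sigma\Big(1-\frac{\sigma^2}{t^2}\Big)-A_2\sigma^2\Big(1-\frac\sigma t\Big).
\end{equation}

\medskip\noindent\emph{Step 3: for $x\in[0,c]$ and $t=\e^{b-x}-1$, we claim that}
\begin{equation}\label{A1}
A_1\ge\frac t3\cdot\frac{1+3t/8}{1+3t/5}\,A_2.
\end{equation}

Suppose first that $H(0)\ge0$. Then $T$ increases on $[0,a]$, decreases on $[a,b]$ and increases afterwards. If $T(0)<T(b)=0$, then $T(y)>T(0)$ for all $y>0$, contrary to \eqref{mean}. So $T(x)\ge0$ and $H(x)\ge0$. In terms of $R$, this says that $\int_0^tR(\sigma)(1+\sigma)^{-1}\dd\sigma\ge0$ and $R(t)\le0$. Integrating \eqref{cubic} against $(1+\sigma)^{-1}$, we obtain
\[
A_1\int_0^1\frac{\theta(1-\theta^2)}{1+t\theta}\dd\theta\ge tA_2\int_0^1\frac{\theta^2(1-\theta)}{1+t\theta}\dd\theta.
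\]
Apply Jensen's inequality with the weight $1-\theta^2$ on the left and the weight $\theta^2(1-\theta)$ on the right. The left integral is at most $\frac14(1+3t/8)^{-1}$, and the right one is at least $\frac1{12}(1+3t/5)^{-1}$. This gives \eqref{A1}.

Suppose next that $H(0)<0$. By Lemma \ref{lem:shape}(ii), there is $x_0\in(m,b)$ with $H(x_0)=H(0)$. We first show that
\begin{equation}\label{slopes}
H'(x_0)\ge H'(0).
\end{equation}
Let $\mu=H''(x_0)/H'(x_0)>-1$ and $V=H'-\mu H$. By \eqref{signs},
\[
\e^yV'(y)=\sum_{j\ge1}j(j+\mu)c_ju^{j-1}
\]
is a strictly concave function of $u=\e^{-y}$. So $\{V'>0\}$ is an interval. By Lemma \ref{lem:shape}(iii), $V'>0$ on $(m,x_0)$ and $V'<0$ on $(x_0,\infty)$. Thus $V$ decreases on a possibly empty initial interval, increases up to $x_0$, and then decreases. If $V(x_0)<V(0)$, then $V(y)<V(0)$ for all $y>0$, contrary to \eqref{mean}. Hence $V(x_0)\ge V(0)$, which is \eqref{slopes}.

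Put $\sigma_0=\e^{b-x_0}-1<t_0$, so that $R(\sigma_0)=R(t_0)>0$. Since $H'(b-r)=(1+\sigma)R'(\sigma)$, inequality \eqref{slopes} implies $R'(\sigma_0)\ge R'(t_0)$. On $[\sigma_0,t_0]$, the function $R$ lies above its cubic Hermite interpolant, because $R^{(4)}\ge0$. Therefore
\[
\int_{\sigma_0}^{t_0}R\ge(t_0-\sigma_0)R(t_0)+\frac{(t_0-\sigma_0)^2}{12}\big(R'(\sigma_0)-R'(t_0)\big)\ge(t_0-\sigma_0)R(t_0).
\]
On $[0,\sigma_0]$, $R$ is concave by \eqref{Gconvex}, so $\int_0^{\sigma_0}R\ge\sigma_0R(t_0)/2$. Altogether $\int_0^{t_0}R\ge t_0R(t_0)/2\ge t_0R(t_0)/4$. Integrating \eqref{cubic} with $t=t_0$ now yields $A_1t_0^2/4\ge A_2t_0^3/12$. Thus $A_1\ge t_0A_2/3$, which implies \eqref{A1}.

\medskip\noindent\emph{Step 4: a differential inequality.}
Fix $x\in(0,c)$, let $L=b-x$, and let $\beta_1,\beta_2$ be given by \eqref{N}. The ratio $(1+3t/8)/(1+3t/5)$ is at least $(1+t)^{-1/2}$, and $t(1+t)^{-1/2}\ge\log(1+t)=L$. So \eqref{A1} gives $A_1\ge LA_2/3$. The same ratio is also at least $5/8$, so \eqref{A1} and \eqref{disc} give $A_2\ge\frac56tA_3$. Hence Lemma \ref{lem:N} applies.

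Let $W=T_-+\beta_1T_-'+\beta_2T_-''$, with the coefficients frozen at this $x$. For $y\in[x,b)$,
\[
W(x)-W(y)=\int_{b-y}^L\cN R\,\dd r\ge0.
\]
Moreover, $W(b-)=\beta_2H'(b)>0$, while $W=0$ on $(b,\infty)$. So $W(x)\ge W(y)$ for all $y>x$ other than $b$. The function $\Gamma'$ is Lipschitz, and $\p(x+Y=b)=0$ for all but countably many $x$. Consequently,
\begin{equation}\label{ODE}
\Gamma+\beta_1\Gamma'+\beta_2\Gamma''\ge0\quad\text{a.e. on }(0,c),
\end{equation}
where $\beta_1$ and $\beta_2>0$ are now continuous functions of $x\in[0,c]$.

The function $\chi(x)=\int_0^{b-x}(\e^r-1)^2\dd r$ is positive and decreasing on $[0,c]$, and it has a triple zero at $b$. By the first assertion of Lemma \ref{lem:N}, it satisfies $\chi+\beta_1\chi'+\beta_2\chi''=0$. By \eqref{ODE}, the Wronskian $Z=\Gamma'\chi-\Gamma\chi'$ therefore satisfies $\beta_2Z'+\beta_1Z\ge0$ a.e., and $Z(0)\ge0$ by \eqref{init}. It follows that $Z\ge0$, so $\Gamma/\chi$ is nondecreasing on $[0,c]$. Since $\Gamma(0)\ge0$, the proof is complete. \qed

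\subsection{Proof of Proposition \ref{prop:mono}}

The function $\eta_\infty=UH_+$ vanishes on $(-\infty,b]$ and is positive on $(b,\infty)$. By \eqref{WH} and \eqref{QH},
\begin{equation}\label{hinf}
h_\infty:=(I-P)\eta_\infty=(I-P_+)H_+=\begin{cases}h&\text{on }[b,\infty),\\-P\eta_\infty&\text{on }(-\infty,b).\end{cases}
\end{equation}
By induction, $0\le\eta_{k-1}\le\eta_k\le\eta_\infty$. In particular $\eta_k(b)=0$, and $h_k$ and $\eta_k$ are bounded and continuous. We prove the following statement by induction on $k$:
\begin{equation}\label{claim}
\text{if }x\ge b\text{ and }h_k(x)\ge0,\text{ then }x>b\text{ and }h_k(x')>h_k(x)\text{ for all }x'>x.
\end{equation}
It implies that $\eta_k$ is nondecreasing, so we may assume that $\eta_0,\dots,\eta_{k-1}$ are nondecreasing.

Fix such an $x$, and define
\[
N=\min\{j\ge1:S_j\le0\text{ or }\eta_{k-j}(x+S_j)=0\}\le k,\qquad J(x')=\E\Big[\sum_{j<N}h(x'+S_j)\Big].
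\]
The time $N$ depends on $x$ but not on $x'$. Iterating \eqref{eta} up to time $N$ gives
\begin{equation}\label{iter}
h_k(x')\ge J(x')+\E[\eta_{k-N}(x'+S_N)],\qquad x'\ge x,
\end{equation}
with equality at $x'=x$. At time $N$, either $\eta_{k-N}(x+S_N)=0$ or $S_N\le0$. In both cases $\eta_{k-N}(x+S_N)\le\eta_k(x)=h_k(x)$. Hence $J(x)\ge0$.

Let $\pi_0(\dd y)=\sum_{j\ge0}\p(j<N,S_j\in\dd y)$. This measure is carried by $[0,\infty)$ and has a unit atom at $0$. So $\pi_0(I-P_+)=I-\pi$ for a signed measure $\pi$ on $(0,\infty)$. If $\nu$ is the law of $S_N$ restricted to $\R$, then $\pi_0(I-P)=I-\nu$. Multiplying by $U$ and using \eqref{WH}, we get
\[
I-\pi=U-\nu U.
\]
Since $U$ is carried by $(-\infty,0]$, it follows that $\pi\ge0$. Also $\pi\ne0$. Indeed, $\int\e^{\Phi y}\pi_0(\dd y)\le k$ and $\int\e^{\Phi y}P_+(\dd y)=1$, so $\int\e^{\Phi y}\pi(\dd y)=1$.

By \eqref{QH},
\[
J(x')=H(x')-\int_{(0,\infty)}H(x'+y)\,\pi(\dd y),\qquad x'\ge b.
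\]
Thus $J(b)<0$, which shows that $x>b$. By Lemma \ref{lem:shape}(iii), $J/H$ is strictly increasing on $(b,\infty)$. As $J(x)\ge0$ and $H$ is increasing there, $J(x')>J(x)$ for $x'>x$. The last term in \eqref{iter} is nondecreasing in $x'$, so \eqref{claim} follows.

Since $h_k\ge h$ is positive for large $x$, statement \eqref{claim} gives the asserted shape of $h_k$. The zeros $b_k$ are nonincreasing because $h_k\le h_{k+1}$. Finally, \eqref{eta} and \eqref{hinf} imply that
\[
0\le\eta_\infty-\eta_k\le P(\eta_\infty-\eta_{k-1})\le\dots\le P^k\eta_\infty.
\]
The right side tends to zero by Lemma \ref{lem:Q}, since $\eta_\infty(x)\le C\e^{\Phi x/2}$. So $\eta_k\uparrow\eta_\infty$, and $b_k\downarrow b$. \qed

\subsection{Proof of Theorem \ref{main}}

Take $K=1$. Assume that $w_{k-1}=\cE\eta_{k-1}$, which holds for $k=1$. Since $\cE h_\infty=QH_+$,
\[
\cE\eta_k-(f+Pw_{k-1})=\cE(\eta_k-P\eta_{k-1}-h_\infty)+(QH_+-f).
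\]
By \eqref{hinf}, the function $\eta_k-P\eta_{k-1}-h_\infty$ equals $P(\eta_\infty-\eta_{k-1})\ge0$ on $(-\infty,b)$. It equals $-h_k>0$ on $[b,b_k)$, and it vanishes on $[b_k,\infty)$. Together with Proposition \ref{prop:major}, this shows that
\[
\cE\eta_k>f+Pw_{k-1}\ \text{ on }(-\infty,b_k),\qquad\cE\eta_k=f+Pw_{k-1}\ \text{ on }[b_k,\infty).
\]

The rest is the usual verification \cite{AK}. The function $\cE\eta_k(x)$ is the mean of the nondecreasing function $\eta_k\ge0$ at the supremum of $X$ up to an exponential time of rate $q$. Discarding the path before time $t$, and the event that the exponential time is less than $t$, shows that $\E^p_x[\e^{-qt}\cE\eta_k(X_t)]\le\cE\eta_k(x)$. As $\cE\eta_k$ is bounded and continuous, optional stopping gives $w_k\le\cE\eta_k$.

For $x\le b_k$ we have $\cE\eta_k(x)=\e^{-\Phi(b_k-x)}\cE\eta_k(b_k)$, which is the value of $\tau_{b_k}^+$ in \eqref{normal}. Hence $w_k=\cE\eta_k$, the time $\tau_{b_k}^+$ is optimal, and $\cS_k=[b_k,\infty)$. The remaining assertions follow from Proposition \ref{prop:mono} and from \eqref{h}, which gives $\e^{b_1}=(\Phi+p)/\Phi$. \qed

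\subsection{Proof of Corollary \ref{cor:other}}

The proof above solves \eqref{normal} for any spectrally negative process and any rate $q>0$. Part (i) is this problem for the process $\log K-X$ with $q=\alpha$.

For (ii), let $\phi_\epsilon(x)=\epsilon^{-p}f(\epsilon x)$, which increases to $(x^+)^p$ as $\epsilon\downarrow0$. The problem with reward $\phi_\epsilon$ is \eqref{normal} for the process $\epsilon X$. So it has an optimal threshold $y_\epsilon$, with
\[
0<y_\epsilon\le\epsilon^{-1}\log\big(1+p\epsilon/\Phi(\alpha)\big)\le p/\Phi(\alpha).
\]
Let $y_\epsilon\to y$ along a subsequence. By monotone convergence, $v_\epsilon^{(k)}\uparrow v^{(k)}$ and $\phi_\epsilon^{(k)}\uparrow\phi^{(k)}$. The limits are convex and bounded by a multiple of $\e^{\Phi(\alpha)x}$, hence continuous. It follows that $v^{(k)}=\phi^{(k)}$ on $[y,\infty)$, and that $\e^{-\Phi(\alpha)x}v^{(k)}(x)$ is constant on $(-\infty,y]$. This means that $\tau_y^+$ is optimal. \qed

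\subsection{Proof of Lemma \ref{lem:zeta}}

Let $D(\ell)=\sum_{j\ge1}g'(j\ell)$, and let $\bar B_3$ be the third periodic Bernoulli function. We have $g'(0)=g''(0)=0$ and $\int_0^\infty g'=0$. So the Euler--Maclaurin formula gives
\[
D(\ell)=\frac{\ell^2}6\int_0^\infty\bar B_3(x/\ell)\,g^{(4)}(x)\,\dd x.
\]
The function $\Lambda(s)=\int_0^s\bar B_3(y)y^{-1}\dd y$ is bounded and converges as $s\to\infty$, because $\bar B_3$ is Lipschitz, vanishes at $0$, and has mean zero. By Fubini's theorem and dominated convergence, as $a\downarrow0$,
\[
\int_a^\infty\frac{D(\ell)}{\ell^3}\,\dd\ell=\frac16\int_0^\infty\Lambda(x/a)\,g^{(4)}(x)\,\dd x\longrightarrow-\frac{\Lambda(\infty)}6\,g'''(0)=0.
\]
Since $D(\ell)<0$ for all large $\ell$, the function $D$ must be positive somewhere. \qed

\subsection{Proof of Theorem \ref{counter}}

Take $\ell$ from Lemma \ref{lem:zeta}. Put $d_0=(\alpha+\lambda)/\vartheta>0$ and $\delta=\ell/d_0$. Choose $\xi\in(0,\vartheta/2)$ and $C$ such that $g(x)\le C\e^{-\xi x}$ on $\R$.

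\medskip\noindent\emph{Step 1: the deterministic problem.}
Let $W_0=0$ and
\[
W_n(x)=\sup\Big\{\sum_{i=1}^ng(y_i):y_1\ge x,\ y_{i+1}\ge y_i+\ell\Big\},\qquad F_n(x)=g(x)+W_{n-1}(x+\ell).
\]
Since $g$ vanishes on $(-\infty,0]$ and decays exponentially, these functions converge uniformly to continuous limits $W$ and $F$. We have $F=g+W(\cdot+\ell)$ and $W(x)=\sup_{y\ge x}F(y)$. The function $W$ is positive, nonincreasing, and tends to $0$ at $+\infty$. We claim that there is $y>0$ with
\begin{equation}\label{gap}
F(y)<W(y)<W(0).
\end{equation}
Suppose not, and let $b_0=\max\{x:W(x)=W(0)\}$. Then $W=F$ on $(b_0,\infty)$, and iteration gives $W(x)=\sum_{j\ge0}g(x+j\ell)$ there. If $b_0>\ell$, then $W(0)\ge g(b_0-\ell)+W(b_0)>W(0)$, which is absurd. So $b_0\le\ell$, and $\sum_{j\ge0}g(x+j\ell)$ is nonincreasing on $[\ell,\infty)$. This contradicts the choice of $\ell$, and \eqref{gap} follows.

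\medskip\noindent\emph{Step 2: perturbation.}
Let $W_n^\epsilon(x)=\e^{-\vartheta x}v^{(n)}(x)$ and $F_n^\epsilon(x)=\e^{-\vartheta x}\phi^{(n)}(x)$ in the model \eqref{model}. Under $\p^\vartheta$, $W_n^\epsilon$ is the value of the \emph{undiscounted} problem \eqref{multi} with reward $g$. The function $F_n^\epsilon$ is the corresponding value when the first exercise is at time $0$. Both are Lipschitz.

As $\epsilon\downarrow0$, we have $d(\epsilon)\to d_0$. The Laplace exponent of $X$ under $\p^\vartheta$ is $\psi(\vartheta+\beta)-\alpha$, and it tends to $d_0\beta$ for $\beta>-\vartheta$. The mean of $X_1$ tends to $d_0$, and its variance tends to $0$. In particular, $X$ drifts to $+\infty$ under $\p^\vartheta$ for small $\epsilon$.

Each interval $I_j=[j\delta,(j+1)\delta)$ contains at most one exercise time. Hence $|W_n^\epsilon(x)-W_n(x)|$ and $|F_n^\epsilon(x)-F_n(x)|$ are both at most
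\begin{equation}\label{err}
\sum_{j\ge0}\E^\vartheta\Big[\sup_{t\in I_j}|g(x+X_t)-g(x+d_0t)|\Big].
\end{equation}
Each term tends to $0$ by Doob's inequality. Independence of increments and Doob's inequality also give, uniformly in small $\epsilon$,
\[
\E^\vartheta\Big[\sup_{t\in I_j}\e^{-\xi X_t}\Big]\le C'\e^{-j\xi\ell/2}.
\]
So \eqref{err} tends to $0$ for each $x$, by dominated convergence. The same estimate gives $W_n^\epsilon(x)\le C''\e^{-\xi x}$ for $x\ge0$. Since nothing is earned before $X$ reaches $0$, we also have $W_n^\epsilon(x)\le W_n^\epsilon(0)$ for $x\le0$. Thus $F_n^\epsilon\le W_n^\epsilon\le C''$, uniformly in $n$ and in small $\epsilon$.

By \eqref{gap}, there are $n_0$ and $\epsilon_0$ such that
\begin{equation}\label{gap2}
F_n^\epsilon(y)<W_n^\epsilon(y)<W_n^\epsilon(0)\qquad\text{for all }n\ge n_0,\ \epsilon<\epsilon_0.
\end{equation}

\medskip\noindent\emph{Step 3: the exercise region.}
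An up-crossing time with threshold at most $y$ stops immediately from $y$, which is suboptimal by \eqref{gap2}. One with threshold above $y$ has the same $\p^\vartheta$-value from $0$ as from $y$, so by \eqref{gap2} it is suboptimal from $0$. Therefore no up-crossing time is optimal.

The reward $F_n^\epsilon$ is bounded and continuous, and $F_n^\epsilon(X_t)\to0$ a.s.\ under $\p^\vartheta$. So the first entrance time to $\cS_n$ is optimal \cite[Chap.~3]{Shiryaev}. By \eqref{gap2}, $y\notin\cS_n$. If $\cS_n\subset(y,\infty)$, then the process started at $0$ visits $y$ before entering $\cS_n$. This gives $W_n^\epsilon(0)=W_n^\epsilon(y)$, contrary to \eqref{gap2}. If $\cS_n\subset(-\infty,y)$, then
\begin{equation}\label{last}
0<g(y+1)\le W_n^\epsilon(y+1)\le C''\,\p^\vartheta\Big(\inf_{t\ge0}X_t\le-1\Big).
\end{equation}
For small $\epsilon$, $\e^{-\xi X_t}$ is a $\p^\vartheta$-supermartingale. So for any $t_1>0$, the last probability is at most
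\[
\p^\vartheta\Big(\inf_{t\le t_1}X_t\le-1\Big)+\E^\vartheta[\e^{-\xi X_{t_1}}],
\]
which tends to $\e^{-\xi d_0t_1}$ as $\epsilon\downarrow0$. As $t_1$ is arbitrary, \eqref{last} is impossible after decreasing $\epsilon_0$, independently of $n$. Hence $\cS_n$ contains points on both sides of $y$, and it is disconnected. \qed

\end{document}
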